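# Optimal Load Balancing in Bipartite Graphs without Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study immediate dispatching on a bipartite graph of job types and servers, with Poisson arrivals, infinite buffers, and exponential servers whose speeds have bounded ratios. Known heavy-traffic guarantees of optimal response time on sparse graphs assume an expansion property. We show that expansion is unnecessary. Suppose the graph admits a static routing that loads each server to at most $1-\varepsilon$ and sends at most a fraction $1/d$ of any job type to any one server. If the total arrival rate is of the order of the number of servers, $\varepsilon$ is small and $d\varepsilon$ is large, then a weighted Join-the-Idle-Queue policy has mean response time at most $O(\varepsilon+(d\varepsilon)^{-1/2})$ above the mean service time of that routing. Its weights depend on the rates and come from a fixed-point theorem. Consequently, on regular networks with degree $d$ and load $\rho$ bounded away from zero, some policy is asymptotically optimal if and only if $d(1-\rho)\to\infty$. This includes loads at and beyond the Halfin–Whitt regime. For identical unit-rate servers on a server-transitive graph, no weights are needed: under Join-the-Shortest-Queue the waiting probability lies between $\rho^d$ and $2/(1+d(1-\rho))$.

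## 1 Introduction

A cloud platform stores each data set or trained model on only a few machines, and a request must go to one of those machines. The operator would like to keep few copies, run the machines close to capacity, and still start almost every request at once on a fast machine.

Weng, Zhou and Srikant [1] modeled this problem by a bipartite graph between job types, called ports, and heterogeneous servers. They proved that speed-aware versions of Join-the-Shortest-Queue (JSQ) and Join-the-Idle-Queue (JIQ) asymptotically minimize the mean response time. Their theorem assumes finite buffers, a load $\rho$ below the Halfin–Whitt regime, and a *well-connected* graph, in which every large set of fast servers is adjacent to almost all of the traffic. They built such graphs with $\omega((1-\rho)^{-2})$ edges per port, or $\omega(\frac1{1-\rho}\ln\frac1{1-\rho})$ for equal arrival rates, and asked whether these bounds are tight.

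Well-connectedness excludes many natural placements, such as short windows on a ring, geographic neighborhoods and weakly linked clusters. It is also a global condition, while the visible obstacle is local: a job with $d$ compatible servers sees about $d(1-\rho)$ idle ones on average. This leads to the following question.

*Is a diverging mean number of idle neighbors enough for optimal response time, whatever the shape of the graph and however heavy the load?*

### 1.1 Main Contribution

The answer is yes, provided the policy may depend on the rates. Throughout, arrivals are Poisson, service times are exponential, speed ratios are bounded, and buffers are infinite. Asymptotic statements assume that the load is bounded away from zero.

First, we prove a finite-system bound on arbitrary graphs (Theorem 1). Its only structural hypothesis is a system of linear inequalities: some static routing has slack $\varepsilon$ and spreads each port over at least $d$ servers. For small $\varepsilon$ and large $d\varepsilon$, a weighted JIQ policy then has mean waiting time $O(\varepsilon+(d\varepsilon)^{-1/2})$. Its mean service time exceeds that of the routing by at most $O(\varepsilon)$.

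Second, we determine the degree threshold. On regular networks, optimal response time is attainable exactly when $d(1-\rho)\to\infty$ (Theorem 2). The converse covers all policies, including those with memory. If the graph may be designed and there are at least as many ports as servers, then $\omega(1/(1-\rho))$ edges per port suffice for arbitrary arrival rates. For equal rates, order $1/(1-\rho)$ is necessary (Corollary 2). Thus neither bound of [1] is tight once rate-aware policies are allowed.

Third, for identical servers on server-transitive graphs, ordinary JSQ attains the threshold with explicit bounds (Theorem 3). This covers rings, tori, hypercubes, and Power-of-$d$-Choices with any number of servers.

The proofs use neither a mean-field limit nor state-space collapse. They combine positive association of the queue lengths with a drift inequality for *pairs* of idle servers.

### 1.2 Related Work

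On the complete graph, heavy traffic is well understood. Liu and Ying [2, 3] proved zero waiting with finite buffers for JSQ, JIQ [4] and Power-of-$d$-Choices. They take $d$ of order $\ln N/(1-\rho)$ below the Halfin–Whitt regime and $\ln^2N/(1-\rho)$ beyond it. Theorem 3 removes these logarithms and the finite buffers. Smaller values of $d$ are studied in [5], limit laws beyond the Halfin–Whitt regime in [6, 7, 8], and heterogeneous servers in [9, 10].

On general graphs, Mukherjee, Borst and van Leeuwaarden [11] proved process-level optimality of JSQ under well-connectedness conditions. Rutten and Mukherjee obtained mean-field limits under an expansion condition [12] and later without one [13]. The latter paper is the closest precedent for dropping expansion. It concerns identical servers, a fixed number of samples and a load bounded away from one. Goldsztajn and Ferragut [14] showed that bounded degrees prevent JSQ from matching the complete graph. Tsitsiklis and Xu [15] obtained vanishing delay on expanders when jobs may wait before being assigned. We know of no earlier theorem that reaches the scale $d\asymp1/(1-\rho)$ on arbitrary graphs.

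Several of our tools are classical. Positive association is Harris's inequality [16], which we use to compare covariances as in Newman [17]. Association was applied to delays in data clusters in [18]. Monotone and contracting couplings for load balancing appear in [19, 13]. The quadratic drift identity goes back to Kingman [20], and integrating over the load is in the spirit of Russo's formula [21].

## 2 Model

A network consists of a bipartite graph $G$ with ports $\ell=1,\dots,L$ and servers $r=1,\dots,N$. We write $\ell\sim r$ for an edge. Port $\ell$ receives Poisson arrivals of rate $\lambda_\ell>0$. Server $r$ has an infinite first-come-first-served buffer and exponential service times of rate $\mu_r\in[1,\bar\mu]$. All these inputs are independent. Put
$$\lambda_\Sigma=\sum_\ell\lambda_\ell,\qquad \mu_\Sigma=\sum_r\mu_r,\qquad \rho=\lambda_\Sigma/\mu_\Sigma<1,\qquad D_r=\sum_{\ell\sim r}\lambda_\ell .$$

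A policy sends each job, on arrival and irrevocably, to a neighbor of its port. It may use the whole past and randomization, but not service requirements. It is *stable* if it has a stationary regime with finite mean queue lengths. In that regime, $T$ and $W$ denote a job's response time and waiting time, and $p_W=\mathbb P(W>0)$.

A *flow* is an array $x_{\ell r}\ge0$, supported on edges, with $\sum_r x_{\ell r}=\lambda_\ell$. Its server loads and mean service time are
$$x_r=\sum_\ell x_{\ell r},\qquad T(x)=\frac1{\lambda_\Sigma}\sum_r\frac{x_r}{\mu_r}.$$

### 2.1 State Representation

Our policy keeps a counter $Q_r$ for each server. The counter increases by one when a job is assigned to $r$. If positive, it decreases by one at each tick of a Poisson clock of rate $\mu_r$. The ticks are the service completions while $r$ holds jobs, and are simulated otherwise. A server is *free* if $Q_r=0$.

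**Definition 1 (Weighted JIQ).** The parameters are a flow $x$, numbers $0\le y_{\ell r}\le x_{\ell r}$, weights $v_{\ell r}\ge0$ supported on edges, and rates $\theta_r\ge0$.

1. A job at port $\ell$ draws a default server $r$ with probability $x_{\ell r}/\lambda_\ell$. It is then declared *flexible* with probability $y_{\ell r}/x_{\ell r}$.
2. A flexible job goes to the free server $r'$ with probability $v_{\ell r'}/(1+\sum_{j\text{ free}}v_{\ell j})$. In every other case, the job goes to its default server.
3. A counter at zero jumps to one spontaneously at rate $\theta_r$. We call this a *phantom job*.

Phantom jobs are only bookkeeping. They keep underused servers from attracting extra traffic. The vector $Q$ is a Markov chain, and server $r$ never holds more than $Q_r$ real jobs. Under JSQ, $Q_r$ denotes the actual queue length.

**Notation.** We write $X_r=\mathbf 1\{Q_r=0\}$, $Y_r=(Q_r-1)^+$ and $|Q|=\sum_rQ_r$. The letter $C$ denotes constants that depend only on $\bar\mu$.

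## 3 Main Results

### 3.1 Upper Bound of the Mean Response Time

Let $T_G^*$ be the minimum of $T(x)$ over flows with $x_r\le\mu_r$. Let $T^*\le T_G^*$ be the same minimum for the complete graph, which is the benchmark of [1, Proposition 1]. The mean routing rates of a stable policy form such a flow. Hence
$$\mathbb E[T]\ \ge\ T_G^*+\mathbb E[W]\ \ge\ T_G^*+p_W/\bar\mu. \tag{1}$$
The following condition takes the place of well-connectedness.

**Definition 2.** A *$(d,\varepsilon)$-flow* is a flow with $x_{\ell r}\le\lambda_\ell/d$ and $x_r\le(1-\varepsilon)\mu_r$ for all $\ell,r$.

**Theorem 1.** *Suppose that a network has a $(d,\varepsilon)$-flow $x$ with*
$$\delta:=\varepsilon+\sqrt{\frac{2\bar\mu}{d\varepsilon}}\le\frac1{10}.$$
*Then some weighted JIQ policy is stable and satisfies*
$$\mathbb E[W]\le\frac{C\delta N}{\lambda_\Sigma},\qquad \mathbb E[T]\le T(x)+\frac{C\delta N}{\lambda_\Sigma}.$$

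### 3.2 Asymptotic Optimality

We now consider sequences of networks with $\bar\mu$ fixed and $\rho$ bounded away from zero, so that $N/\lambda_\Sigma$ is bounded. A sequence of stable policies is *asymptotically optimal* if $\mathbb E[T]-T_G^*\to0$.

**Corollary 1.** *If the networks have $(d,\varepsilon)$-flows with $d\varepsilon\to\infty$ and $T(x)-T_G^*\to0$, then suitable weighted JIQ policies are asymptotically optimal.*

This follows by applying Theorem 1 with $\min(\varepsilon,d^{-1/3})$ in place of $\varepsilon$.

Call a network *regular of degree $d$* if every port has $d$ neighbors, all ports see the same multiset of speeds, and $D_r$ does not depend on $r$. With identical servers and equal arrival rates, every biregular graph qualifies.

**Theorem 2.** *A sequence of regular networks of degree $d$ admits asymptotically optimal policies if and only if $d(1-\rho)\to\infty$. In that case weighted JIQ achieves $\mathbb E[T]-T^*\to0$.*

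### 3.3 Designed and Symmetric Graphs

**Corollary 2.** *For arbitrary arrival rates and any $d\le\lambda_\Sigma/\bar\mu$ with $d(1-\rho)\to\infty$, there are graphs with at most $C(N+Ld)$ edges on which weighted JIQ achieves $\mathbb E[T]-T^*\to0$. Conversely, if arrival rates are equal, asymptotic optimality requires at least $(1-o(1))L\rho/(1-\rho)$ edges.*

Call a network *symmetric of degree $d$* if all $\mu_r=1$, every port has $d$ neighbors, and the rate-preserving automorphisms act transitively on the servers. Power-of-$d$-Choices without replacement is JSQ on the symmetric network with one port for each $d$-subset of servers.

**Theorem 3.** *On a symmetric network of degree $d$, let $m=d(1-\rho)$. Under JSQ with uniformly random tie-breaking,*
$$\rho^d\le p_W\le\frac2{m+1},\qquad\text{and}\qquad \mathbb E[W]\le\frac{2}{(\sqrt{m+1}-\sqrt2)^2}\quad\text{if } m>1.$$

The leading constant 2 cannot be lowered. On the complete graph with $1\ll m\ll\sqrt N$, both $mp_W$ and $m\mathbb E[W]$ tend to 2 [8, Theorem 2].

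## 4 Proof of the Upper Bound

### 4.1 Proof Sketch

We tune the policy in a reference system with slightly larger arrival rates. A fixed point makes the mean traffic on each edge equal to the prescribed flow. Every server then keeps its prescribed share of idleness.

Next we look at the neighbors of a free server. A drift inequality for pairs of free servers shows that almost all of these neighbors have counter one. Association and Kingman's identity show that conditioning on a free server lowers the *total* queue length by only $O(1/\varepsilon)$ on average. Spread over $d$ neighbors, this change is small. So almost all counters equal one without the conditioning too.

This does not yet bound the mean delay, because the exceptional servers could have queues of order $1/\varepsilon$. We apply the pair inequality again, weighting each port by its congestion. Finally, lowering the arrival rates to their true values controls the correlation between a queue and its own input.

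### 4.2 Monotone Chains

Consider a chain on $\mathbb Z_+^N$ driven by finitely many maps $\phi$, each applied at a constant Poisson rate and satisfying
$$\phi(q+\mathbf e_j)-\phi(q)\in\{0,\mathbf e_1,\dots,\mathbf e_N\}\quad\text{for all }q,j. \tag{2}$$
The departure maps $q\mapsto(q-\mathbf e_r)^+$ have rates $\mu_r$. The other maps are arrival maps. Each adds at most one job, and their rates are proportional to a parameter $t$. We write $\mathbb E_t$ for stationary expectation.

**Lemma 1.** *Suppose that at $t=t_1$ the chain has a stationary law with exponential tails. Then the following hold for $0<t\le t_1$.*

*(a) The stationary law exists and is stochastically increasing in $t$.*

*(b) Increasing functions of polynomial growth have nonnegative covariance.*

*(c) If $H\ge0$ is decreasing and $H(0)>0$, then for $0<t_0<t_1$,*
$$\int_{t_0}^{t_1}\frac{-\operatorname{Cov}_t(|Q|,H)}{\mathbb E_t[H]}\,\frac{dt}t\le2\ln\frac{\mathbb E_{t_0}[H]}{\mathbb E_{t_1}[H]}.$$

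The proof is in the appendix.

A routing map satisfies (2) if adding a job at $j$ can change the destination only when that destination was $j$. JSQ with a fixed tie-breaking order has this property. For a flexible job under weighted JIQ, draw independent exponential times of rates $v_{\ell r}$, and one of rate 1 for the default option. Choose the earliest among the free servers and the default option. For each ordering of the times, this rule has the required property. The phantom map $q\mapsto q+\mathbf 1\{q_r=0\}\mathbf e_r$ also satisfies (2).

### 4.3 Choice of the Weights

Delete the edges with $x_{\ell r}=0$ and let $t_0=1-\varepsilon/2$. **In the rest of Section 4, $x$ and $\lambda$ denote the original quantities divided by $t_0$.** Thus $x_r\le(1-\varepsilon/2)\mu_r$. Define
$$\tau=\frac{\varepsilon}{2\bar\mu},\qquad \xi_r=\tau\mu_r,\qquad x_{0r}=\mu_r(1-\xi_r)-x_r\ge0,\qquad Z_r=\frac{X_r}{\xi_r}.$$
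Then $\xi_r\le\delta$ and $1/(d\tau)\le\delta^2$.

The parameters $(w,y)$ range over the compact convex set
$$0\le w_{\ell r}\le\frac{x_{\ell r}}{\delta\lambda_\ell},\qquad \sum_rw_{\ell r}=1,\qquad 0\le y_{\ell r}\le x_{\ell r}.$$
On this set,
$$w_{\ell r}\le\frac1{\delta d},\qquad \frac{w_{\ell r}}{\xi_r}\le\delta. \tag{3}$$

For $t\le1$, *system $t$* has arrival rates $t\lambda_\ell$, weights $v_{\ell r}=w_{\ell r}/(\delta\xi_r)$ and phantom rates $\theta_r=tx_{0r}/\xi_r$. The real system is system $t_0$. Expectations without a subscript refer to system 1.

Put
$$I_\ell=\sum_rw_{\ell r}Z_r,\qquad U_\ell=\frac{I_\ell}{\delta+I_\ell},\qquad u_\ell=\mathbb E[U_\ell],\qquad \lambda'_\ell=\sum_ry_{\ell r}.$$
The counter $Q_r$ increases at rate $tA_r$, where
$$A_r=B_r+Z_r\Big(x_{0r}+\sum_\ell\frac{\lambda'_\ell w_{\ell r}}{\delta+I_\ell}\Big),\qquad B_r=\sum_\ell(x_{\ell r}-y_{\ell r}U_\ell). \tag{4}$$
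Sums marked $\ell\ge0$ also include the phantom index 0, with $y_{0r}=x_{0r}$ and $U_0=u_0=1$.

When $Q_r\ge1$ we have $A_r\le(1-\xi_r)\mu_r$. Foster's criterion with $\sum_rQ_r^2$ therefore gives a stationary law. It is unique because the empty state is reachable from every state. Level crossing gives
$$\mathbb P_t(Q_r=k+1)\le(1-\xi_r)\mathbb P_t(Q_r=k),\qquad k\ge1. \tag{5}$$
So Lemma 1 applies with $t_1=1$.

**Lemma 2.** *There is a choice of $(w,y)$ such that, for all $\ell,r$,*
$$\lambda'_\ell w_{\ell r}\,\mathbb E\Big[\frac{Z_r}{\delta+I_\ell}\Big]=y_{\ell r}u_\ell,\qquad \mathbb E[Z_r]=1,\qquad x_{\ell r}-y_{\ell r}\le\delta\lambda_\ell w_{\ell r}. \tag{6}$$

*Proof.* Let $h_{\ell r}=\mathbb E[Z_r/(\delta+I_\ell)]>0$. This is continuous in $(w,y)$, because the rates are bounded and continuous, the stationary laws are tight by (5), and each is unique. Define
$$\tilde w_{\ell r}=\frac{x_{\ell r}}{\lambda_\ell}\min\Big(\frac1\delta,\frac{\kappa_\ell}{h_{\ell r}}\Big),\qquad \tilde y_{\ell r}=\frac{\lambda_\ell\tilde w_{\ell r}h_{\ell r}}{\kappa_\ell}\le x_{\ell r},$$
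where $\kappa_\ell>0$ solves $\sum_r\tilde w_{\ell r}=1$. This sum increases strictly in $\kappa_\ell$ from 0 until it reaches $1/\delta>1$. Hence $\kappa_\ell$ is unique and continuous in $h$. By Brouwer's theorem, the map $(w,y)\mapsto(\tilde w,\tilde y)$ has a fixed point.

Since $u_\ell=\sum_rw_{\ell r}h_{\ell r}$, the fixed point has $\lambda'_\ell=\lambda_\ell u_\ell/\kappa_\ell$. This gives the first identity. Flow balance at $r$ then reads
$$\mu_r(1-\xi_r\mathbb E[Z_r])=x_r+x_{0r}\mathbb E[Z_r],$$
whose only solution is $\mathbb E[Z_r]=1$. Finally, $y_{\ell r}<x_{\ell r}$ forces $x_{\ell r}=\delta\lambda_\ell w_{\ell r}$. ∎

Fix these parameters. By (6), $(1-\delta)\lambda_\ell\le\lambda'_\ell\le\lambda_\ell$. Let $a_r=\mathbb P(Q_r=1)>0$. Balance between levels 0 and 1 gives
$$\mu_ra_r=\mathbb E[X_rA_r]=\mathbb E[X_rB_r]+\sum_{\ell\ge0}y_{\ell r}u_\ell,\qquad 0\le\mathbb E[X_rB_r]\le\mu_r\xi_r. \tag{7}$$

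### 4.4 Bound for Typical Servers

Define
$$\omega(r,r')=\mathbb P(Q_r=1\mid Q_{r'}=0),\qquad c(r,r')=-\operatorname{Cov}(Q_r,Z_{r'})=\mathbb E[Q_r]-\mathbb E[Q_r\mid Q_{r'}=0].$$
Lemma 1(b) gives $c(r,r')\ge0$.

**Lemma 3.** *We have $\sum_{r,r'}c(r,r')\le\bar\mu N/\tau$. For $r\ne r'$,*
$$\omega(r,r')\le a_r+\min\Big(c(r,r'),\sqrt{2a_rc(r,r')}\Big).$$

*Proof.* The drift of $|Q|$ is
$$F=\sum_\ell\lambda_\ell-\mu_\Sigma+\sum_r(\mu_r\xi_r+x_{0r})Z_r,$$
which has mean zero. The drift of $|Q|^2$ is $2|Q|F$ plus the total jump rate. So $-\operatorname{Cov}(|Q|,F)$ equals the mean departure rate, which is at most $\bar\mu N$. Each $Z_r$ has coefficient at least $\tau$ in $F$, and the first claim follows.

Let $\Gamma_k=\mathbb P(Q_r\le k\mid Q_{r'}=0)-\mathbb P(Q_r\le k)$. These numbers are nonnegative by Lemma 1(b), and they sum to $c(r,r')$. By (5), $\mathbb P(1\le Q_r\le k)\le ka_r$. Thus $\Gamma_k\ge\Gamma_0+\omega-ka_r$ for $k\ge1$. Taking $k=1$ gives $c\ge\omega-a_r$. Summing over $k$ gives
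$$c\ge\sum_{k\ge1}(\omega-ka_r)^+\ge\frac{((\omega-a_r)^+)^2}{2a_r}.\qquad∎$$

For nonnegative numbers $s=(s_0,s_1,\dots,s_L)$, put
$$\nu_r(s)=s_0x_{0r}+\sum_\ell s_\ell\lambda_\ell w_{\ell r},\qquad \nu_r=\nu_r(1,\dots,1).$$
Also put
$$b_\ell=\sum_rw_{\ell r}a_r,\qquad c_\ell=\sum_{r,r'}w_{\ell r}w_{\ell r'}c(r,r').$$
The next lemma is the central estimate.

**Lemma 4.** *We have $\nu_r\le3\mu_r$ for every $r$, and $\sum_\ell\lambda_\ell c_\ell\le C\delta N$. For every $s\ge0$,*
$$(1-\delta)\sum_r\frac{\nu_r(s)^2}{\mu_r}\le s_0^2\sum_rx_{0r}a_r+\sum_\ell s_\ell^2\lambda_\ell\Big((1+2\delta)b_\ell+\min\big(c_\ell,\sqrt{2b_\ell c_\ell}\big)\Big). \tag{8}$$

*Proof.* For $r\ne r'$ let $\Theta(r,r')=\tau\mathbb E[Z_rZ_{r'}A_r]\ge0$. The mean drift of $X_rX_{r'}$ vanishes, so
$$\mathbb E[X_rX_{r'}(A_r+A_{r'})]=\mu_r\xi_{r'}\,\omega(r,r')+\mu_{r'}\xi_r\,\omega(r',r).$$
Multiplying by $\tau/(\xi_r\xi_{r'})$ gives
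$$\Theta(r,r')+\Theta(r',r)=\omega(r,r')+\omega(r',r)\le2. \tag{9}$$

When $Q_r=0$, formula (4) and the Cauchy–Schwarz inequality give
$$\xi_rA_r\Big(s_0^2x_{0r}+\sum_\ell s_\ell^2\lambda_\ell w_{\ell r}(\delta+I_\ell)\Big)\ge(1-\delta)\nu_r(s)^2.$$
Multiply by $Z_r/\mu_r$ and take expectations. By (7), $\tau\mathbb E[Z_rA_r]=a_r$. By (3), the term $w_{\ell r}Z_r$ of $I_\ell$ is at most $\delta$. Therefore
$$(1-\delta)\frac{\nu_r(s)^2}{\mu_r}\le s_0^2x_{0r}a_r+\sum_\ell s_\ell^2\lambda_\ell w_{\ell r}\Big(2\delta a_r+\sum_{r'\ne r}w_{\ell r'}\Theta(r,r')\Big). \tag{10}$$

For $s\equiv1$ the right side is at most $(2+2\delta)\nu_r$. Hence $\nu_r\le3\mu_r$. With (3), this gives $\sum_\ell\lambda_\ell w_{\ell r}w_{\ell r'}\le3\bar\mu/(\delta d)$. Lemma 3 then yields
$$\sum_\ell\lambda_\ell c_\ell\le\frac{3\bar\mu^2N}{\delta d\tau}\le3\bar\mu^2\delta N.$$

Finally, sum (10) over $r$. The coefficient of $\Theta(r,r')$ is symmetric in $r$ and $r'$, so (9) lets us replace $\Theta$ by $\omega$. Lemma 3 and Cauchy–Schwarz give (8). ∎

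Let $y_r=\sum_{\ell\ge0}y_{\ell r}$. From (6) and $\nu_r\le3\mu_r$, *every* server satisfies
$$y_r\ge\mu_r(1-\xi_r)-\delta\nu_r\ge(1-4\delta)\mu_r\ge\tfrac12. \tag{11}$$

**Lemma 5.** $\displaystyle\sum_\ell\lambda_\ell(1-u_\ell)\le\sum_r\mu_r(1-a_r)\le C\delta N.$

*Proof.* The first inequality follows by summing (7) and using $\lambda'_\ell\le\lambda_\ell$. For the second, Lemma 4 with $s\equiv1$ gives
$$\sum_r\Big(\frac{\nu_r^2}{\mu_r}-\nu_ra_r\Big)\le C\delta N.$$
Completing the square shows that
$$\frac{\nu_r^2}{\mu_r}-\nu_ra_r\ge\nu_r-\frac{\mu_r(1+a_r)^2}4\ge\nu_r-\mu_r+\frac{\mu_r(1-a_r)}2.$$
It remains to note that $\sum_r(\mu_r-\nu_r)=\sum_r\mu_r\xi_r\le\bar\mu\delta N$. ∎

### 4.5 Bound for the Remaining Servers

We now strengthen Lemma 5 to a bound on
$$\Psi=\sum_\ell\lambda_\ell\Big(\frac1{u_\ell}-1\Big).$$
The first step compares $u_\ell$ with $b_\ell$.

**Lemma 6.** *For every port, $b_\ell\le18u_\ell$.*

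*Proof.* Let $z=I_\ell/\delta$, $V=e^{-z}$ and $R=\sum_rw_{\ell r}\mathbf 1\{Q_r=1\}\le1$. Then $\mathbb E[R]=b_\ell$ and $U_\ell=z/(1+z)$. A change in $X_r$ changes $z$ by $j_r=w_{\ell r}/(\delta\xi_r)\le1$.

Since $1-e^{-j}\ge j/2$ on $[0,1]$, departures contribute at most $-VR/(2\delta\tau)$ to the drift of $V$. By (4) and Lemma 4,
$$A_r\le\mu_r+\frac{\nu_r}{\delta\xi_r}\le\frac4{\delta\tau}.$$
Since $e^j-1\le2j$ on $[0,1]$, arrivals contribute at most $8zV/(\delta\tau)$. The mean drift is zero, so $\mathbb E[VR]\le16\mathbb E[zV]$.

Now $ze^{-z}\le U_\ell$ and $1-e^{-z}\le2U_\ell$. Hence $b_\ell\le\mathbb E[VR]+\mathbb E[1-V]\le18u_\ell$. ∎

Define the harmonic mean $\gamma_r$ and the ratio $\Phi_r$ by
$$\frac{y_r}{\gamma_r}=\sum_{\ell\ge0}\frac{y_{\ell r}}{u_\ell},\qquad \Phi_r=\frac{\mu_r}{y_r\gamma_r}=\frac{\mu_r}{y_r}+\frac{\mu_r}{y_r^2}\sum_\ell y_{\ell r}\Big(\frac1{u_\ell}-1\Big).$$
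The harmonic mean is at most the arithmetic mean, so $y_r\gamma_r\le\sum_{\ell\ge0}y_{\ell r}u_\ell$. Together with (7) and (11), this gives
$$1\le\frac1{a_r}\le\Phi_r,\qquad \sum_r(\Phi_r-1)\le C(\delta N+\Psi). \tag{12}$$

**Lemma 7.** $\Psi\le C\delta N$.

*Proof.* Let
$$\mathcal L_0=\{\ell:b_\ell\le\tfrac14\},\qquad \mathcal R_0=\{r:a_r\le\tfrac12\},\qquad S=\sum_{\ell\in\mathcal L_0}\frac{\lambda_\ell}{b_\ell}.$$
Lemma 6 gives $u_\ell\ge1/72$ outside $\mathcal L_0$. So Lemmas 5 and 6 yield $\Psi\le18S+C\delta N$, and it suffices to bound $S$. By (12),
$$\sum_{r\in\mathcal R_0}\frac1{a_r}\le2\sum_r(\Phi_r-1)\le C(\delta N+S). \tag{13}$$

For $\ell\in\mathcal L_0$, Markov's inequality shows that the servers with $a_r\le2b_\ell$ carry at least half of the weight $w_{\ell\cdot}$. All of them lie in $\mathcal R_0$. Since $|\mathcal R_0|\le C\delta N$ by Lemma 5,
$$\sum_{\ell\in\mathcal L_0}\lambda_\ell\le2\sum_{r\in\mathcal R_0}\nu_r\le C\delta N.$$

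Take $s_\ell=b_\ell^{-1/2}$ on $\mathcal L_0$ and all other entries of $s$, including $s_0$, equal to zero. The same half of the weight gives
$$\sum_{r\in\mathcal R_0}\frac{\nu_r(s)}{\sqrt{a_r}}\ge\frac S{2\sqrt2}. \tag{14}$$
On the other hand, Lemma 4 and Cauchy–Schwarz give
$$\sum_r\nu_r(s)^2\le C\sum_{\ell\in\mathcal L_0}\lambda_\ell\big(1+\sqrt{c_\ell/b_\ell}\big)\le C\big(\delta N+\sqrt{\delta NS}\big). \tag{15}$$

Apply Cauchy–Schwarz to (14), using (13) and (15). The finite number $\sigma=S/(\delta N)$ then satisfies
$$\sigma^2\le C(1+\sigma)(1+\sqrt\sigma).$$
Hence $\sigma\le C$. ∎

### 4.6 The Mean Backlog and the Proof of Theorem 1

**Lemma 8.** $\sum_r\mathbb E_{t_0}[Y_r]\le C\delta N$.

*Proof.* Let $t\in[t_0,1]$. The drift of $Q_r(Q_r-1)/2$ gives
$$\mu_r\mathbb E_t[Y_r]=t\,\mathbb E_t[B_rQ_r]\le\mathbb E_t[B_r(Y_r+1)].$$
The function $B_r$ is increasing, and $\mu_r-B_r\ge\sum_{\ell\ge0}y_{\ell r}U_\ell$. By Lemma 1(a),
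$$\sum_{\ell\ge0}y_{\ell r}\mathbb E_t[U_\ell Y_r]\le\mathbb E_t[B_r]\le\mathbb E_1[B_r]\le\mu_r-y_r\gamma_r. \tag{16}$$

Put $\Delta_{\ell r}=-\operatorname{Cov}_t(Y_r,U_\ell)/\mathbb E_t[U_\ell]$. Then $0\le\Delta_{\ell r}\le\mathbb E_t[Y_r]$ and $\Delta_{0r}=0$. Since $\mathbb E_t[U_\ell]\ge u_\ell$,
$$\mathbb E_t[U_\ell Y_r]=\mathbb E_t[U_\ell]\big(\mathbb E_t[Y_r]-\Delta_{\ell r}\big)\ge\min(u_\ell,\gamma_r)\mathbb E_t[Y_r]-\gamma_r\Delta_{\ell r}.$$
By Jensen's inequality,
$$\sum_{\ell\ge0}y_{\ell r}\min(u_\ell,\gamma_r)\ge\sum_{\ell\ge0}\frac{y_{\ell r}}{1/u_\ell+1/\gamma_r}\ge\frac{y_r\gamma_r}2.$$
Substituting in (16) gives
$$\mathbb E_t[Y_r]\le2(\Phi_r-1)+\frac2{y_r}\sum_\ell y_{\ell r}\Delta_{\ell r}.$$

Sum over $r$, using $y_r\ge1/2$ and $y_{\ell r}\le\lambda_\ell/d$. Because $|Q|-\sum_rY_r$ is increasing, Lemma 1(b) yields
$$\sum_r\mathbb E_t[Y_r]\le2\sum_r(\Phi_r-1)+\frac4d\sum_\ell\lambda_\ell\frac{-\operatorname{Cov}_t(|Q|,U_\ell)}{\mathbb E_t[U_\ell]}.$$
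The left side is smallest at $t_0$. Averaging over $[t_0,1]$ and applying Lemma 1(c),
$$\sum_r\mathbb E_{t_0}[Y_r]\le2\sum_r(\Phi_r-1)+\frac{16}{d\varepsilon}\sum_\ell\lambda_\ell\ln\frac1{u_\ell}.$$
The last sum is at most $\Psi$, and $16/(d\varepsilon)\le1$. Now use (12) and Lemma 7. ∎

*Proof of Theorem 1.* Run system $t_0$. At most $Y_r$ real jobs wait at server $r$, so Lemma 8 and Little's law give the bound on $\mathbb E[W]$.

By Lemma 1(a), $\mathbb E_{t_0}[Z_r]\ge1$. Thus the total throughput of counter $r$ is at most $x_r+x_{0r}$, and phantom jobs account for at least $t_0x_{0r}$ of it. The real throughput is therefore at most
$$t_0x_r+(1-t_0)(x_r+x_{0r})\le t_0x_r+\varepsilon\mu_r/2.$$
Since $t_0x$ is the original flow, the mean number of real jobs in service exceeds that of the original flow by at most $\varepsilon N/2$. Little's law completes the proof. ∎

## 5 Proof of the Optimality and Graph Results

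We use one elementary fact. If $\varepsilon\le1-\rho$, there are loads $z_r$ with
$$0\le z_r\le(1-\varepsilon)\mu_r,\qquad \sum_rz_r=\lambda_\Sigma,\qquad \frac1{\lambda_\Sigma}\sum_r\frac{z_r}{\mu_r}\le T^*+\varepsilon. \tag{17}$$
To obtain them, multiply the loads attaining $T^*$ by $1-\varepsilon$. Then place the remaining traffic $\varepsilon\lambda_\Sigma$ anywhere within the bounds.

### 5.1 Proof of Theorem 2

Double counting shows that $D_r=d\lambda_\Sigma/N$. It also shows that each port is adjacent to a fraction $d/N$ of the servers of each speed.

**Sufficiency.** Take $\varepsilon=\min(1-\rho,d^{-1/3})$ and average the loads (17) over servers of equal speed. On each edge set $x_{\ell r}=\lambda_\ell z_rN/(d\lambda_\Sigma)$. This is a $(d',\varepsilon)$-flow with loads $z_r$, where $d'=d\lambda_\Sigma/(\bar\mu N)$. Since $\varepsilon\to0$ and $d'\varepsilon\to\infty$, Theorem 1 gives $\mathbb E[T]-T^*\to0$.

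**Necessity.** Fix any stable policy. Let $n_\ell$ be the number of idle neighbors of port $\ell$, and let
$$\pi_k=\frac1{\lambda_\Sigma}\sum_\ell\lambda_\ell\mathbb P(n_\ell=k).$$
Poisson arrivals see time averages, so $\pi_0\le p_W$. The mean unused capacity is $(1-\rho)\mu_\Sigma$, and this also bounds the mean number of idle servers. Hence
$$\sum_kk\pi_k\le\bar\mu d(1-\rho). \tag{18}$$

Fix $k\ge1$. Let $\alpha_r$ be the conditional intensity with which jobs from ports with $n_\ell=k$ are sent to server $r$ while it is idle. Then $\mathbb E\sum_r\alpha_r\ge\lambda_\Sigma(\pi_k-p_W)$.

Each such assignment moves every port adjacent to $r$ with $n_\ell=k$ down to $k-1$. These ports have total arrival rate at least $\alpha_r$. A port moves from $k-1$ up to $k$ at rate at most $\bar\mu d$. Balance the crossings, with port $\ell$ weighted by $\lambda_\ell$, and apply Cauchy–Schwarz over the idle servers:
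$$\bar\mu d\lambda_\Sigma\pi_{k-1}\ge\mathbb E\sum_r\alpha_r^2\ge\frac{\big(\lambda_\Sigma(\pi_k-p_W)^+\big)^2}{(1-\rho)\mu_\Sigma}.$$
Thus
$$\pi_k\le p_W+\sqrt{\bar\mu d(1-\rho)\pi_{k-1}/\rho}.$$

By (1), asymptotic optimality implies $p_W\to0$. If $d(1-\rho)$ were bounded along a subsequence, induction would give $\pi_k\to0$ along it for every fixed $k$. This contradicts (18), because $\sum_k\pi_k=1$. ∎

### 5.2 Proof of Corollary 2

Take $\varepsilon=\min(1-\rho,d^{-1/3})$, which is eventually at most $1/2$. Fill the servers to $(1-\varepsilon)\mu_r$ in decreasing order of speed. These loads satisfy (17), and all positive loads but one are at least $1/2$.

Partition a circle of length $\lambda_\Sigma$ twice: into port arcs of lengths $\lambda_\ell$, and into server arcs of lengths $z_r$. Choose a uniform point of arc $\ell$ and rotate it by an independent uniform amount in $[0,\bar\mu d]$. Let $x_{\ell r}/\lambda_\ell$ be the probability that it lands in arc $r$.

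Rotation invariance gives $x_r=z_r$. Also $x_{\ell r}/\lambda_\ell\le z_r/(\bar\mu d)\le1/d$. Let $G$ be the support of $x$. Port $\ell$ has at most $2(\lambda_\ell+\bar\mu d)+3$ neighbors, and Theorem 1 applies.

For the converse, let $\iota_r$ be the idle probability of server $r$ under a stable policy. The rate of jobs that start at $r$ without waiting is at most $\min(D_r\iota_r,\mu_r)\le\sqrt{D_r\mu_r\iota_r}$. By Cauchy–Schwarz,
$$\lambda_\Sigma^2(1-p_W)^2\le(1-\rho)\mu_\Sigma\sum_rD_r.$$
With equal arrival rates and $E$ edges, $\sum_rD_r=\lambda_\Sigma E/L$. So $E\ge L\rho(1-p_W)^2/(1-\rho)$, and $p_W\to0$ by (1). ∎

### 5.3 Proof of Theorem 3

Transitivity gives $D_r=\rho d$. For every increasing $f$,
$$\sum_\ell\lambda_\ell f\Big(\min_{r\sim\ell}Q_r\Big)\le\rho\sum_rf(Q_r).$$
Foster's criterion with $\sum_rQ_r^2$ gives stability. Level crossing and symmetry give $\mathbb P(Q_r\ge k+1)\le\rho\,\mathbb P(Q_r\ge k)$. So Lemma 1 applies with the load as parameter.

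By symmetry and flow balance,
$$\mathbb E[X_r]=1-\rho,\qquad a:=\mathbb P(Q_r=1)=\rho(1-p_W).$$
By Lemma 1(b), any $d$ servers are all busy with probability at least $\rho^d$. This proves the lower bound.

**Waiting probability.** Let $K(r,r')$ be the total rate of the ports adjacent to both $r$ and $r'$. Its entries are at most $K(r,r)=\rho d$, and its row sums are $\rho d^2$.

An idle server $r$ receives jobs at rate $A_r=\sum_{\ell\sim r}\lambda_\ell/n_\ell$. Cauchy–Schwarz gives
$$A_r\sum_{r'}K(r,r')X_{r'}=A_r\sum_{\ell\sim r}\lambda_\ell n_\ell\ge(\rho d)^2.$$
Multiply by $X_r$, sum over $r$ and take expectations. Balance for $X_r$ and for $X_rX_{r'}$, as in (7) and (9), yields
$$N(1-\rho)(\rho d)^2\le N\rho d\,a+\sum_{r\ne r'}K(r,r')\,\mathbb P(Q_r=1,Q_{r'}=0).$$

The case $k=1$ in the proof of Lemma 3 uses only association. It gives
$$\mathbb P(Q_r=1,Q_{r'}=0)\le a(1-\rho)-\operatorname{Cov}(Q_r,X_{r'}).$$
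All these covariances are nonpositive. By the drift of $|Q|^2$, their sum over all pairs $r,r'$ is $-\rho N$. Therefore
$$N(1-\rho)(\rho d)^2\le N\rho d\,a+N\rho d^2a(1-\rho)+N\rho^2d.$$
This simplifies to $m(\rho-a)\le a+\rho$, that is, $mp_W\le2-p_W$.

**Waiting time.** A job at port $\ell$ has conditional mean waiting time
$$\min_{r\sim\ell}Q_r\le\mathbf 1\{n_\ell=0\}\Big(1+\frac1d\sum_{r\sim\ell}Y_r\Big).$$
Let $H=\lambda_\Sigma^{-1}\sum_\ell\lambda_\ell\mathbf 1\{n_\ell>0\}$, so that $\mathbb E[H]=1-p_W$. Little's law gives $\mathbb E[Y_r]=\rho\mathbb E[W]$. Since $|Q|-\sum_{r\sim\ell}Y_r$ is increasing, Lemma 1(b) gives
$$\mathbb E[W]\le p_W+p_W\mathbb E[W]-\frac1d\operatorname{Cov}(|Q|,H).$$

Solve for $\mathbb E[W]$ and average over loads in $[\rho,\rho+k/d]$, where $0<k<m-1$. Both $\mathbb E[W]$ and $p_W$ increase with the load. At the upper endpoint the waiting probability is some $p'\le2/(m-k+1)$. Lemma 1(c) gives
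$$\mathbb E[W]\le\frac{p'}{1-p'}+\frac2k\ln\frac1{1-p'}\le\Big(1+\frac2k\Big)\frac2{m-k-1}.$$
Take $k=\sqrt{2(m+1)}-2$. ∎

## 6 Conclusion

With exponential service and bounded speed ratios, a sufficiently spread static routing can be turned into a dispatching policy with almost no waiting, on any graph. On regular networks with load bounded away from zero, the exact requirement is $d(1-\rho)\to\infty$. On symmetric networks, JSQ meets it without tuning.

Three questions remain. The weights in Theorem 1 depend on the rates, and we give no efficient way to compute or learn them. We do not know whether its term $(d\varepsilon)^{-1/2}$ can be improved to $(d\varepsilon)^{-1}$, as in Theorem 3. Finally, Corollary 2 leaves open whether an irregular graph with a constant multiple of $1/(1-\rho)$ edges per port can be asymptotically optimal.

## Appendix A: Proof of Lemma 1

By (2), all maps preserve the coordinatewise order. Coupling different values of $t$ by thinning the arrival maps proves (a).

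For (b) and (c), first truncate every coordinate at a level $n$. The truncated maps still satisfy (2), and the resulting finite chain has a single recurrent class. Write its generator as $\mathcal G=t\mathcal G^++\mathcal G^-$, separating arrivals from departures. Let $P_s$ be its semigroup.

Differentiating $\mathbb E_t[P_sf\cdot P_sg]$ in $s$ and using stationarity gives
$$\operatorname{Cov}_t(f,g)=\int_0^\infty\mathbb E_t\sum_{q'\ne Q}\mathcal G(Q,q')\big(P_sf(q')-P_sf(Q)\big)\big(P_sg(q')-P_sg(Q)\big)\,ds. \tag{19}$$
Every jump has the form $q'=Q\pm\mathbf e_j$, and $P_s$ preserves monotonicity. For increasing $f$ and $g$, each product in (19) is therefore nonnegative. This proves (b) for the truncated chain.

Now take $f=|q|$ and $g=H$. By (2), two coupled copies that differ by one job never differ by more. So $P_sf$ changes by at most one across a jump, and
$$-\operatorname{Cov}_t(|Q|,H)\le\int_0^\infty\mathbb E_t\big[(\mathcal G^--t\mathcal G^+)P_sH\big]ds=-2t\int_0^\infty\mathbb E_t[\mathcal G^+P_sH]\,ds.$$
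The equality uses $\mathbb E_t[\mathcal GP_sH]=0$.

Let $\pi_t$ be the stationary vector. Differentiating $\pi_t\mathcal G=0$ gives $\pi_t'\mathcal G=-\pi_t\mathcal G^+$. Apply both sides to $\int_0^\infty(P_sH-\mathbb E_t[H])\,ds$. This shows that the last integral in the display equals $\frac{d}{dt}\mathbb E_t[H]$. Hence
$$-\operatorname{Cov}_t(|Q|,H)\le-2t\frac d{dt}\mathbb E_t[H].$$
Dividing by $t\mathbb E_t[H]$ and integrating proves (c) for the truncated chain.

Finally let $n\to\infty$. The truncated stationary laws are stochastically dominated by the untruncated law at $t_1$, so they have uniform exponential tails. The rates are bounded, so every limit point is stationary for the untruncated chain. That law is unique because the empty state is reachable from every state. Expectations of polynomially bounded functions therefore converge. Part (b) passes to the limit directly, and part (c) by Fatou's lemma. ∎
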